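# Characterizations of the convex functions admitting a qualification-free sequential sum rule in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the proper lower semicontinuous convex functions $f$ on a Banach space $X$ such that, for every such function $g$, the subdifferential of $f+g$ is given by Thibault's formula with norm-convergent sequences. The criterion is a geometric property of the domain of the biconjugate of $f$. When $X$ is separable, the remaining functions obey a dichotomy at each point of their domain. Either the formula is recovered after restricting $f$ to one hyperplane, which may depend on $g$, or optimality for $f+g$ is a complete coanalytic property of $g$, so that no Borel condition on countably many multipliers describes it. Finally, the formula can hold for every $g$ although $f$ has neither a point of continuity in its domain nor weakly compact bounded sublevel sets. Such functions exist if and only if $X$ is nonreflexive and weakly $K$-analytic.

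**Key words.** Convex functions, approximate subdifferential, sequential calculus rules, biconjugate, weakly $K$-analytic spaces.

**Mathematics Subject Classification (2020):** 49J52 - 46N10 - 46B10 - 03E15

## 1 Introduction

Let $f$ and $g$ be proper lower semicontinuous (lsc) convex functions on a real Banach space $X$, both finite at a point $x$. By the theorem of Hiriart-Urruty and Phelps [9], $\partial(f+g)(x)$ is the intersection, over $\delta>0$, of the weak\* closures of $\partial_\delta f(x)+\partial_\delta g(x)$. No qualification condition is needed, but these closures involve nets which may be unbounded. In reflexive spaces the norm closure suffices:

$$\partial(f+g)(x)=\bigcap_{\delta>0}\operatorname{cl}\big(\partial_\delta f(x)+\partial_\delta g(x)\big). \tag{1}$$

We call (1) the *strong sum rule* at $x$. It is equivalent to the sequential formula of Thibault [19] (see also [16]). Correa, Hantoute and Jourani [4] proved that (1) holds at every point exactly when the norm and weak\* closures of the inf-convolution $f^*\square g^*$ agree, that is, when

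$$(f+g)^{**}=f^{**}+g^{**}\quad\text{on }X^{**}. \tag{2}$$

Every nonreflexive space carries a pair for which this fails [21].

Criterion (2) involves both functions. Often, however, one of them is fixed, for instance a constraint or an entropy, while the other varies. This leaves two questions. For which $f$ does (1) hold whatever $g$ may be? For the other functions $f$, can some different sequential formula take its place? We answer the first question in all Banach spaces and the second in all separable ones.

The answers depend on the sets

$$L_m(f):=\{y\in X\mid \|y\|\le m,\ f(y)\le m\},\qquad \Omega(f):=\operatorname{dom}f^{**}\setminus X .$$

We call the elements of $\Omega(f)$ the *outer points* of $f$. Let $\mathrm N_f(x)$ be the normal cone to $\operatorname{dom}f$ at $x$, and consider the following conditions.

- $(N)$ For every $z\in\Omega(f)$ there is $y\in\operatorname{dom}f$ such that $(y+z)/2$ is in the norm interior of $\operatorname{dom}f^{**}$ in $X^{**}$.
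- $(S_x)$ We have $\langle z-x,x^*\rangle<0$ for all $z\in\Omega(f)$ and all $x^*\in \mathrm N_f(x)\setminus\{0\}$.
- $(F_x)$ The set $L_m(f)\cap(x+\ker x^*)$ is weakly compact for all $m$ and all $x^*\in \mathrm N_f(x)\setminus\{0\}$.

Condition $(S_x)$ implies $(F_x)$. We obtain the following classification.

1. Rule (1) holds for every $g$ if and only if $(N)$ and $(S_x)$ hold (Theorem 6).
2. For every $g$, rule (1) holds either as it stands or after restricting $f$ to a hyperplane separating the two domains, if and only if $(N)$ and $(F_x)$ hold (Theorem 7).
3. If $(N)$ or $(F_x)$ fails, then bounded weak\* convergent nets do not suffice either (Theorem 7). For separable $X$, this is exactly the case in which no Borel condition on countably many multipliers characterizes $0\in\partial(f+g)(x)$ (Theorem 8).

The two classical sources of sum rules, continuity and weak compactness, both imply $(N)$. They are not the only ones. On $c_0$, the gauge of the set $\{y\mid y_j^2\le y_i \text{ for all } i\le j\}$ has neither property, and yet it satisfies (1) with every $g$. Theorem 9 shows that functions of this third kind exist precisely in the nonreflexive spaces which are weakly $K$-analytic in the sense of Talagrand [18]. Thus they exist in every separable nonreflexive space, but not in $L^\infty[0,1]$.

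Sufficient conditions for biconjugate formulas such as (2) are studied in [8], [22] and, for infinite programs, in [5]. Ernst and Théra [6] studied the necessity of interiority conditions for *exact* rules. The restriction to a hyperplane is a step of the facial reduction of Borwein and Wolkowicz [2].

Our counterexamples combine James's criterion for weak compactness [10] with two known devices. One is the doubly indexed construction, going back to Mazurkiewicz, by which Ostrovskii [14], [15] showed that bounded weak\* limits need not fill the weak\* closure of a convex set. The other is the coding of analytic sets in nonreflexive spaces, used by Kaufman [12] for norm-attaining functionals. Those works construct particular sets, whereas here $f$ is prescribed and the conditions obtained are necessary and sufficient. The link between weak\* null sequences and cones with empty interior, used in Section 5, appears in [17].

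Section 2 collects the tools. Section 3 treats the strong sum rule, and Section 4 the situations where it fails. Section 5 deals with functions of the third kind and gives applications.

## 2 Preliminary results and notation

We write $\Gamma(X)$ for the set of proper lsc convex functions on $X$, $B_X$ for the closed unit ball, and $\mathrm I_C$ for the indicator function of a set $C$. For $x\in\operatorname{dom}f$ and $\delta\ge0$,

$$\partial_\delta f(x):=\{x^*\in X^*\mid \langle x^*,y-x\rangle\le f(y)-f(x)+\delta\ \ \forall y\in X\}.$$

The symbols $\operatorname{int}$ and $\operatorname{cl}$ refer to norm topologies. The weak\* closure in $X^{**}$ of a set $A\subset X$ is denoted by $\widehat A$.

We use two results of [4]. First, (2) implies (1) [4, Corollary 4]. The hypothesis there is the equality of the weak\* and norm closures of $f^*\square g^*$, and it is equivalent to (2) by conjugation. Second, by [4, Lemma 15], the right-hand side of (1) is the set of norm limits of sequences $u_n^*+v_n^*$, where $u_n^*\in\partial f(u_n)$, $v_n^*\in\partial g(v_n)$, and

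$$u_n,v_n\to x,\quad f(u_n)\to f(x),\quad g(v_n)\to g(x),\quad \langle u_n^*,u_n-x\rangle\to0,\quad\langle v_n^*,v_n-x\rangle\to0 .$$

Suppose that the domains of $f$ and $g$ meet. Then (2) holds under the qualification condition

$$\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)=X, \tag{3}$$

because in that case $(f+g)^*=f^*\square g^*$ [1]. It also holds when $\Omega(f)\cap\Omega(g)=\emptyset$. Indeed, the inequality $(f+g)^{**}\ge f^{**}+g^{**}$ is always true, it is an equality on $X$, and its right-hand side is then $+\infty$ outside $X$.

The epigraph of a biconjugate is the weak\* closure of the original epigraph. Applying this fact and (2) to $f+\mathrm I_{mB_X}$, for large $m$, gives

$$\operatorname{dom}f^{**}=\bigcup_{m\ge1}\widehat{L_m(f)}. \tag{4}$$

Hence $\Omega(f)$ is empty if and only if every $L_m(f)$ is weakly compact. In this case $(N)$, $(S_x)$ and $(F_x)$ all hold. If $y\in\operatorname{int}\operatorname{dom}f$, then $f$ is bounded near $y$, so $y\in\operatorname{int}\operatorname{dom}f^{**}$ by Goldstine's theorem, and $(N)$ holds again.

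We shall also use the open mapping lemma in the following form [11]: for bounded closed convex sets $A,B\subset X$,

$$\operatorname{int}\operatorname{cl}(A-B)=\operatorname{int}(A-B). \tag{5}$$

All the properties under study are unaffected by translating the variable or adding constants. In proofs we therefore take $x=0$ and $f(0)=0$, unless stated otherwise.

**Lemma 1** *Let $f,g\in\Gamma(X)$ vanish at $0$. Then (3) fails if and only if there are unit vectors $x_n^*\in X^*$ such that*

$$\limsup_{n\to\infty}\ \sup_{L_k(f)-L_k(g)}x_n^*\le0\quad\text{for every }k. \tag{6}$$

**Proof.** The convex sets $E_k:=L_k(f)-L_k(g)$ contain $0$ and increase to $\operatorname{dom}f-\operatorname{dom}g$. If (3) fails, then $0\notin\operatorname{int}\operatorname{cl}E_n$ by (5). Separating $\operatorname{cl}E_n$ from a point outside it of norm at most $1/n$, we get a unit vector $x_n^*$ with $\sup_{E_n}x_n^*\le1/n$.

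Conversely, suppose that both (3) and (6) hold. Then $X=\bigcup_kkE_k$, so $\limsup_n\langle x_n^*,y\rangle\le0$ for all $y\in X$. Thus $(x_n^*)$ is weak\* null. By Baire's theorem some $\operatorname{cl}E_k$ contains a ball $y+rB_X$ with $r>0$. Then $\sup_{E_k}x_n^*\ge\langle x_n^*,y\rangle+r\to r$, contrary to (6). ■

Following [10], we call a bounded sequence $(x_n)\subset X$ a *James sequence* if there is a bounded sequence $(e_k^*)\subset X^*$ with

$$\langle e_k^*,x_n\rangle=0\ \text{ for }n<k,\qquad \langle e_k^*,x_n\rangle\ge1\ \text{ for }n\ge k. \tag{7}$$

We put $\Delta:=\{\lambda\in\ell_1\mid\lambda\ge0,\ \sum_n\lambda_n\le1\}$ and, for such a sequence, $J\lambda:=\sum_n\lambda_nx_n$.

**Lemma 2** (i) *Let $z\in X^{**}\setminus X$. Let $A_1,A_2,\dots$ be subsets of a fixed ball of $X$ with $z\in\widehat{A_n}$. Then there is a James sequence with $x_n\in A_n$. The set $A_n$ may depend on the terms $x_1,\dots,x_{n-1}$ already chosen.*

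(ii) *A James sequence has no weak cluster point in $X$.*

(iii) *Let $(x_n)$ be a James sequence, let $h\in X$, and let $M\subset\Delta\times[0,1]$ be closed and convex in $\ell_1\times\mathbb R$. Then the set*

$$C_M:=\{J\lambda+th\mid(\lambda,t)\in M\}$$

*is bounded, closed and convex.*

**Proof.** (i) Put $d:=\operatorname{dist}(z,X)>0$. At step $n$, let $E$ be the span of $x_1,\dots,x_{n-1}$. The restriction of $z$ to $E^\perp$ has norm $\operatorname{dist}(z,E)\ge d$. So there is $e_n^*\in E^\perp$ with $\langle z,e_n^*\rangle=2$ and $\|e_n^*\|\le4/d$. Since $z\in\widehat{A_n}$, we can choose $x_n\in A_n$ with $\langle e_k^*,x_n\rangle>1$ for all $k\le n$.

(ii) By (7), $e_k^*\to0$ pointwise on the closed span $Y$ of $(x_n)$. A weak cluster point $y$ would belong to $Y$ and satisfy $\langle e_k^*,y\rangle\ge1$ for all $k$.

(iii) Only closedness needs proof. Suppose that $J\lambda^i+t_ih$ converges, where $(\lambda^i,t_i)\in M$. Along a subsequence $(t_i)$ converges, and then so does $(J\lambda^i)$. The convergence $e_k^*\to0$ is uniform on compact subsets of $Y$, whence

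$$\sup_i\sum_{n\ge k}\lambda_n^i\le\sup_i\langle e_k^*,J\lambda^i\rangle\to0\quad\text{as }k\to\infty .$$

Thus $(\lambda^i)$ has a subsequence converging in $\ell_1$, and the limit of $J\lambda^i+t_ih$ belongs to $C_M$. ■

## 3 The strong sum rule with an arbitrary second term

We begin by examining condition $(N)$. Its effect is that approximate separation of two domains can be turned into exact separation.

**Lemma 3** *Let $f\in\Gamma(X)$ satisfy $(N)$, with $f(0)=0$, and let $z\in\Omega(f)$. Let $(x_n^*)$ be unit vectors with $\limsup_n\sup_{L_k(f)}x_n^*\le0$ for every $k$. If $\xi\in X^{***}$ is a weak\* cluster point of $(x_n^*)$, then $\xi\le0$ on $\operatorname{dom}f^{**}$, and either $\xi(z)<0$ or $\xi|_X\ne0$.*

**Proof.** The first assertion follows from (4). By $(N)$, (4) and Baire's theorem, some $\widehat{L_k(f)}$ contains a ball $w+rB_{X^{**}}$ with $r>0$. Then $\limsup_n\langle w,x_n^*\rangle\le-r$, so $\xi\ne0$. Consequently $\xi<0$ on $\operatorname{int}\operatorname{dom}f^{**}$. For the point $y$ provided by $(N)$ we get $\xi(y)+\xi(z)<0$. ■

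**Lemma 4** *Let $f,g\in\Gamma(X)$ be finite at $0$, and let $f$ satisfy $(N)$. If (3) fails and $\Omega(f)\cap\Omega(g)\ne\emptyset$, then there is $x^*\in X^*\setminus\{0\}$ with $x^*\le0$ on $\operatorname{dom}f$ and $x^*\ge0$ on $\operatorname{dom}g$.*

**Proof.** We may assume $f(0)=g(0)=0$. Take $(x_n^*)$ as in (6), a weak\* cluster point $\xi\in X^{***}$, and $z\in\Omega(f)\cap\Omega(g)$. Since $0\in L_k(f)\cap L_k(g)$, relations (4) and (6) give $\xi\le0$ on $\operatorname{dom}f^{**}$ and $\xi\ge0$ on $\operatorname{dom}g^{**}$. Thus $\xi(z)=0$, and $x^*:=\xi|_X$ is nonzero by Lemma 3. ■

The next lemma is the basis of the converse results.

**Lemma 5** *Let $f\in\Gamma(X)$ with $f(0)=0$. If $(N)$ or $(F_0)$ fails, then there are an integer $m$, a James sequence $(x_n)\subset L_m(f)$ and a vector $h\in X$ such that*

$$J\lambda+th\notin\operatorname{dom}f\quad\text{for all }\lambda\in\Delta,\ t>0. \tag{8}$$

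**Proof.** Suppose first that $(F_0)$ fails. Then $L_m(f)\cap\ker x^*$ is not weakly compact for some $m$ and some $x^*\in \mathrm N_f(0)\setminus\{0\}$. By Lemma 2(i) this set contains a James sequence. Any $h$ with $\langle x^*,h\rangle>0$ satisfies (8).

Suppose now that $(N)$ fails at the outer point $z$, and fix $m$ with $z\in\widehat{L_m(f)}$. If a segment contained in a convex set meets its interior, then its midpoint is interior. Hence the convex hull of $\operatorname{dom}f\cup\{z\}$ does not meet $\operatorname{int}\operatorname{dom}f^{**}$.

We choose unit vectors $x_n^*$ and points $x_n\in L_m(f)$ alternately. Given $x_1,\dots,x_{n-1}$, let $w$ be the average of the $n+1$ points $0,x_1,\dots,x_{n-1},z$. Take $\eta>0$ with $(n+1)\eta<1/n$. Since $w$ is not interior to $\widehat{L_{m+n}(f)}$, some point within distance $\eta$ of $w$ lies outside this weak\* compact convex set. Separation gives a unit vector $x_n^*\in X^*$ with

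$$s:=\sup_{L_{m+n}(f)}x_n^*\le\langle w,x_n^*\rangle+\eta .$$

The values of $x_n^*$ at the $n+1$ points are at most $s$, and their average is at least $s-\eta$. So each of them exceeds $s-1/n$. One of the points is $0$, and therefore

$$0\le s<\tfrac1n,\qquad \langle z,x_n^*\rangle>-\tfrac1n,\qquad\langle x_n^*,x_j\rangle>-\tfrac1n\quad(j<n).$$

Now choose $x_n$ by Lemma 2(i) in the set

$$A_n:=\{y\in L_m(f)\mid\langle x_k^*,y\rangle>-1/k\ \text{ for all }k\le n\},$$

whose weak\* closure contains $z$.

We obtain a James sequence with $\langle x_n^*,x_j\rangle>-1/n$ for all $n$ and $j$. The set $S:=J(\Delta)$ is closed and convex by Lemma 2(iii), and $x_n^*\le2/n$ on $L_{m+n}(f)-S$. By Lemma 1, condition (3) fails for the pair $(f,\mathrm I_S)$. Any $h\notin\mathbb R_+(\operatorname{dom}f-S)$ satisfies (8). ■

In the situation of Lemma 5 we have $J(\Delta)\subset L_m(f)$. Hence the sets of Lemma 2(iii) satisfy

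$$C_M\cap\operatorname{dom}f=\{J\lambda\mid(\lambda,0)\in M\}. \tag{9}$$

We also record an estimate. Let $f(0)=0$, let $C$ be a closed convex set containing $0$, and let $p_n\in L_m(f)$ satisfy $\operatorname{dist}(p_n,C)\to0$. If $u^*\in\partial_1f(0)$ and $v^*\in\partial_1\mathrm I_C(0)$, then $\langle u^*,p_n\rangle\le m+1$ and $\langle v^*,p_n\rangle\le1+\|v^*\|\operatorname{dist}(p_n,C)$. As $(p_n)$ is bounded, it follows that

$$\limsup_n\langle w^*,p_n\rangle\le m+2\quad\text{for all }w^*\in\operatorname{cl}\big(\partial_1f(0)+\partial_1\mathrm I_C(0)\big). \tag{10}$$

We can now prove the main result.

**Theorem 6** *Let $X$ be a Banach space, $f\in\Gamma(X)$ and $x\in\operatorname{dom}f$. The following assertions are equivalent:*

(i) *rule (1) holds for every $g\in\Gamma(X)$ finite at $x$;*

(ii) *rule (1) holds for $g=\mathrm I_C$ whenever $C$ is bounded, closed and convex and $C\cap\operatorname{dom}f=\{x\}$;*

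(iii) *equality (2) holds for every $g\in\Gamma(X)$ finite at $x$;*

(iv) *for every $g\in\Gamma(X)$ finite at $x$, either (3) holds or $\Omega(f)\cap\Omega(g)=\emptyset$;*

(v) *$f$ satisfies $(N)$ and $(S_x)$.*

**Proof.** The implications (iv) $\Rightarrow$ (iii) $\Rightarrow$ (i) were recalled in Section 2, and (i) $\Rightarrow$ (ii) is obvious.

(v) $\Rightarrow$ (iv). Suppose that (3) fails and that $z\in\Omega(f)\cap\Omega(g)$. Lemma 4 gives $x^*\in \mathrm N_f(0)\setminus\{0\}$ which is nonnegative on $\operatorname{dom}g$. By (4), applied to $g$, we have $\langle z,x^*\rangle\ge0$. This contradicts $(S_0)$.

(ii) $\Rightarrow$ (v). Assume that (v) fails. We claim that there are a James sequence $(x_n)$ in some $L_m(f)$ and a vector $h$ such that

$$C:=\Big\{\sum_n\lambda_n\big(x_n+\tfrac1nh\big)\ \Big|\ \lambda\in\Delta\Big\}$$

meets $\operatorname{dom}f$ only at $0$. If $(N)$ fails, this follows from Lemma 5.

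If $(S_0)$ fails, there are $x^*\in \mathrm N_f(0)\setminus\{0\}$ and $z\in\widehat{L_m(f)}\setminus X$ with $\langle z,x^*\rangle=0$. Lemma 2(i) gives a James sequence in $L_m(f)$ with $\langle x^*,x_n\rangle>-1/n$. Take $h$ with $\langle x^*,h\rangle=1$. Then $x^*>0$ on $C\setminus\{0\}$, which proves the claim.

The set $C$ is bounded, closed and convex by Lemma 2(iii), and $\partial(f+\mathrm I_C)(0)=X^*$. On the other hand, (10) applies with $p_n=x_n$. Since $\langle e_1^*,x_n\rangle\ge1$, the functional $(m+3)e_1^*$ does not belong to the right-hand side of (1). So (ii) fails. ■

**Example 1** Let $X=c_0$, and let $f$ be the gauge of the closed convex set

$$K:=\{y\in c_0\mid y_j^2\le y_i\ \text{ whenever }i\le j\}.$$

The coordinates of the points of $K$ lie in $[0,1]$. Thus $L_m(f)=mK$, and $\operatorname{dom}f$ has empty interior. Truncation shows that $\widehat K$ is the subset of $\ell_\infty$ defined by the same inequalities.

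If $z\in\widehat K\setminus c_0$, then $\inf_iz_i\ge(\limsup_jz_j)^2>0$. Conversely, every $z\in\ell_\infty$ with $\inf_iz_i>0$ has a positive multiple in $\widehat K$. Hence

$$\Omega(f)=\{z\in\ell_\infty\mid\inf_iz_i>0\}.$$

This set is nonempty and open. Whenever $\Omega(f)$ is open, its points are interior to $\operatorname{dom}f^{**}$, so $(N)$ holds and $(S_x)$ holds at every $x\in\operatorname{dom}f$. Therefore $f$ satisfies the strong sum rule with every $g$.

## 4 Calculus beyond the strong sum rule

A closed hyperplane $H$ which separates $\operatorname{dom}f$ and $\operatorname{dom}g$, not necessarily properly, contains their intersection. So $f+g=(f+\mathrm I_H)+g$, and one may try to apply (1) to the new pair. The following theorem determines when this always succeeds.

**Theorem 7** *Let $X$ be a Banach space, $f\in\Gamma(X)$ and $x\in\operatorname{dom}f$. The following assertions are equivalent:*

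(i) *for every $g\in\Gamma(X)$ finite at $x$, rule (1) holds either for $(f,g)$ or for $(f+\mathrm I_H,g)$, where $H$ is some closed hyperplane separating $\operatorname{dom}f$ and $\operatorname{dom}g$;*

(ii) *$f$ satisfies $(N)$ and $(F_x)$.*

*If they fail, there are a bounded closed convex set $C\ni x$ and an element of $\partial(f+\mathrm I_C)(x)$ which is not the weak\* limit of any bounded net in $\partial_1f(x)+\partial_1\mathrm I_C(x)$.*

**Proof.** Assume (ii), and suppose that (1) fails for $(f,g)$. Then (3) fails and $\Omega(f)\cap\Omega(g)\ne\emptyset$. Lemma 4 provides a separating hyperplane $H=\ker x^*$ with $x^*\in \mathrm N_f(0)$. By $(F_0)$ the function $f+\mathrm I_H$ has no outer point, so (1) holds for $(f+\mathrm I_H,g)$.

Assume now that (ii) fails, and take $m$, $(x_n)$ and $h$ from Lemma 5. Enumerate the positive integers without repetition as $a(n)$ and $b(n,k)$, where $n,k\ge1$. Let $M$ consist of the pairs $(\lambda,t)\in\Delta\times[0,1]$ with

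$$\sum_k\lambda_{b(n,k)}=\frac{\lambda_{a(n)}}n\quad\text{for all }n,\qquad t=\sum_{n,k}\frac{\lambda_{b(n,k)}}k,$$

and put $C:=C_M$. In $M$, the equality $t=0$ forces $\lambda=0$. By (9) we have $C\cap\operatorname{dom}f=\{0\}$, and so $\partial(f+\mathrm I_C)(0)=X^*$. Moreover,

$$p_{n,k}:=\tfrac12x_{a(n)}+\tfrac1{2n}x_{b(n,k)}\in L_m(f),\qquad p_{n,k}+\tfrac1{2nk}h\in C. \tag{11}$$

Let $w^*\in\partial_1f(0)+\partial_1\mathrm I_C(0)$ with $\|w^*\|\le R$. Applying (10) to $(p_{n,k})_k$, for fixed $n$, gives

$$\langle w^*,x_{a(n)}\rangle\le2m+4+Rm/n\quad\text{for every }n.$$

These inequalities pass to weak\* limits. Whatever $R$ is, the functional $w_0^*:=(2m+5)e_1^*$ violates them for large $n$. This proves the last assertion of the theorem, and it shows that (1) fails for $(f,\mathrm I_C)$.

Finally, let $H=\ker y^*$, where $y^*\le0$ on $\operatorname{dom}f$ and $y^*\ge0$ on $C$. By (11),

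$$0\le\tfrac12\langle y^*,x_{a(n)}\rangle+\tfrac1{2nk}\langle y^*,h\rangle .$$

Letting $k\to\infty$ shows that $x_{a(n)}\in H$. Thus the points $\frac12x_{a(n)}$ belong to $L_m(f+\mathrm I_H)$, and by (11) their distance to $C$ tends to $0$. Estimate (10), applied to $f+\mathrm I_H$, excludes $w_0^*$ again. Hence (1) fails for $(f+\mathrm I_H,\mathrm I_C)$, and (i) fails. ■

**Remark 1** In a nonreflexive space, the indicator function of a closed hyperplane violates $(F_x)$. Weak\* convergent sequences are bounded. So Theorem 7 shows that the weak\* *sequential* formulas in [4, Corollaries 2 and 16] do not hold as stated in any separable nonreflexive space. The Krein–Šmulian theorem ensures that a convex set which is stable under bounded weak\* limits is weak\* closed, but not that one round of such limits produces the closure. The results of [4] quoted in Section 2 do not depend on those corollaries.

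One might still look for another formula, involving iterated limits or several reductions. To cover such attempts at once, suppose that $X$ is separable. We give $\Gamma(X)$ the $\sigma$-algebra generated by the maps $g\mapsto\inf_Ug$, with $U\subset X$ open. This is the Effros structure of the epigraphs, and it makes $\Gamma(X)$ a standard Borel space (see [13, Section 12.C]). The dual $X^*$ carries its weak\* Borel structure. Put

$$\mathcal O(f,x):=\{g\in\Gamma(X)\mid g(x)<\infty,\ 0\in\partial(f+g)(x)\}.$$

Consider any condition of the form "there exist countably many vectors, functionals and scalars which, together with $g$, satisfy a given Borel relation". It defines an analytic subset of $\Gamma(X)$. Subgradient inequalities, and norm or weak\* convergence of sequences, are Borel relations. Hence a sequential optimality condition of this form can be necessary and sufficient only if $\mathcal O(f,x)$ is analytic.

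**Theorem 8** *Let $X$ be a separable Banach space, $f\in\Gamma(X)$ and $x\in\operatorname{dom}f$. If $f$ satisfies $(N)$ and $(F_x)$, then $\mathcal O(f,x)$ is Borel. Otherwise it is complete coanalytic with respect to Borel reductions, and in particular it is not analytic.*

**Proof.** Write $\mathcal O:=\mathcal O(f,0)$, and fix a countable base $\mathcal U$ of open balls. The formula $g(y)=\sup\{\inf_Ug\mid y\in U\in\mathcal U\}$ shows that $(g,y)\mapsto g(y)$ is Borel. Thus $\mathcal G:=\{g\mid g(0)<\infty\}$ is Borel and $\mathcal O$ is coanalytic.

*Suppose that $(N)$ and $(F_0)$ hold.* Define

$$\theta_{k,n}(g):=\inf\{f(u)+g(v)\mid\|v\|<k,\ \|u-v\|<1/n\}.$$

This is a countable infimum of terms $\inf_Uf+\inf_Vg$ with $U,V\in\mathcal U$. Therefore

$$\mathcal O_1:=\{g\in\mathcal G\mid\sup_n\theta_{k,n}(g)\ge g(0)\text{ for all }k\}$$

is Borel. Taking $u=v$ shows that $\mathcal O_1\subset\mathcal O$.

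Let $g\in\mathcal O$, and suppose that (1) holds for $(f,g)$. For each $\delta>0$ there are $u^*\in\partial_\delta f(0)$ and $v^*\in\partial_\delta g(0)$ with $\|u^*+v^*\|\le\delta$. Then

$$\theta_{k,n}(g)\ge g(0)-(k+2)\delta-\|u^*\|/n,$$

and so $g\in\mathcal O_1$.

Next, let $\mathcal Z$ be the set of pairs $(g,x^*)\in\mathcal G\times(B_{X^*}\setminus\{0\})$ with $x^*\in \mathrm N_f(0)$ and $x^*\ge0$ on $\operatorname{dom}g$. The last requirement means that $\langle x^*,a\rangle\ge-r$ for every ball $U\in\mathcal U$, of centre $a$ and radius $r$, with $\inf_Ug<\infty$. Hence $\mathcal Z$ is Borel. So are the sets

$$E_{k,n}:=\{(g,x^*,y)\in\mathcal Z\times L_k(f)\mid f(y)+g(y)\le g(0)-1/n\}.$$

The section of $E_{k,n}$ at $(g,x^*)$ is a closed convex subset of $L_k(f)\cap\ker x^*$. It is weakly compact by $(F_0)$.

Inject $X$ into $\mathbb R^{\mathbb N}$ by a separating sequence of functionals. By the Lusin–Souslin theorem [13, Section 15.A], $E_{k,n}$ becomes a Borel subset of $\mathcal Z\times\mathbb R^{\mathbb N}$, and its sections are compact. The projection on $\mathcal Z$ of such a set is Borel [13, Theorem 18.18]. Removing these countably many projections from $\mathcal Z$, we see that $\{(g,x^*)\in\mathcal Z\mid g\in\mathcal O\}$ is Borel. Its projection $\mathcal O_2$ on $\mathcal G$ is analytic.

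Theorem 7 gives $\mathcal O=\mathcal O_1\cup\mathcal O_2$. Thus $\mathcal O$ is both analytic and coanalytic, and it is Borel by Souslin's theorem.

*Suppose that $(N)$ or $(F_0)$ fails.* Take $m$, $(x_n)$ and $h$ from Lemma 5. Through a bijection, index the vectors $x_n$ and the coordinates of $\ell_1$ by the finite sequences $s$ of integers, the empty one included. Write $|s|$ for the length of $s$, $s^\frown k$ for its extension by $k$, and $r\preceq s$ if $r$ is an initial segment of $s$. For a tree $T$ of such sequences, put

$$y_s:=\sum_{r\preceq s}2^{-|r|-1}x_r+2^{-|s|-1}h,\qquad C_T:=\operatorname{cl}\operatorname{co}\big(\{0\}\cup\{y_s\mid s\in T\}\big),$$

and $g_T:=\mathrm I_{C_T}-(m+1)e_1^*$. For open $U$, the number $\inf_Ug_T$ can be computed over the rational convex combinations of $0$ and the $y_s$, $s\in T$, which lie in $U$. So $T\mapsto g_T$ is Borel.

If $T$ has an infinite branch, the points $y_s$ along it converge to some $y=J\lambda$ with $\lambda\in\Delta$ and $\sum_s\lambda_s=1$. Then $y\in C_T\cap L_m(f)$ and $\langle e_1^*,y\rangle\ge1$. Hence $(f+g_T)(y)\le-1$, and $g_T\notin\mathcal O$.

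Suppose that $T$ has no infinite branch. Let $M$ be the closed convex set of pairs $(\lambda,t)\in\Delta\times[0,1]$ such that $\lambda$ vanishes outside $T$ and

$$d_s:=\lambda_s-2\sum_k\lambda_{s^\frown k}\ge0\quad\text{for all }s,\qquad t=\sum_sd_s .$$

The set $C_M$ contains $0$ and every $y_s$ with $s\in T$, so $C_T\subset C_M$. If $(\lambda,0)\in M$, then every $d_s$ vanishes. Each $s$ with $\lambda_s>0$ would then have an immediate extension with the same property, which would produce an infinite branch. Therefore $\lambda=0$. By (9), $C_T\cap\operatorname{dom}f=\{0\}$, and so $g_T\in\mathcal O$.

We have reduced the set of well-founded trees to $\mathcal O$, and the former is complete coanalytic [13, Theorem 27.1]. ■

**Example 2** The three cases of the classification all occur among indicator functions of sets with nonempty interior, for which $(N)$ is automatic.

(a) The unit ball of a locally uniformly rotund norm satisfies $(S_x)$ at each of its points. Indeed, let $\|x^*\|=\langle x^*,x\rangle=\langle z,x^*\rangle=1$, with $x\in B_X$ and $z\in B_{X^{**}}$. A net $(y_i)\subset B_X$ converging weak\* to $z$ satisfies $\|y_i+x\|\to2$. So $y_i\to x$ and $z=x$.

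(b) Consider the set $\{(y,t)\in\ell_1\times\mathbb R\mid\sum_iy_i^2\le t\}$. Its only supporting hyperplane at $0$ is $\{t=0\}$, which meets it only at $0$. Thus $(F_0)$ holds. Condition $(S_0)$ fails at any weak\* cluster point of the sequence $\frac1n(e_{n+1}+\dots+e_{2n},1)$, where $(e_i)$ is the usual basis of $\ell_1$.

(c) The positive cone of $C[0,1]$ violates $(F_0)$, because $\{y\mid 0\le y\le1,\ y(0)=0\}$ is not weakly compact.

## 5 Sum rules without continuity or compactness

Example 1 shows that Theorem 6 covers functions which have neither of the classical properties. We now determine the spaces where this happens.

Let $\mathcal N$ be the set of sequences of nonnegative integers, ordered coordinatewise. A Banach space $X$ is *weakly $K$-analytic* if and only if

$$B_X=\bigcup_{\sigma\in\mathcal N}W_\sigma,\quad\text{with }W_\sigma\text{ weakly compact and }W_\sigma\subset W_\tau\text{ for }\sigma\le\tau \tag{12}$$

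(see [18], [3]). This class contains all weakly compactly generated spaces, hence all separable ones, and it passes to closed subspaces. The dual unit ball of such a space is weak\* sequentially compact (see [7]). In particular $\ell_\infty$, $L^\infty[0,1]$ and the space of measures on $[0,1]$ are not weakly $K$-analytic.

**Theorem 9** *For a Banach space $X$, the following assertions are equivalent:*

(i) *$X$ is nonreflexive and weakly $K$-analytic;*

(ii) *there is a sublinear $f\in\Gamma(X)$, with $\operatorname{int}\operatorname{dom}f=\emptyset$ and $L_1(f)$ not weakly compact, such that (1) holds for every $g\in\Gamma(X)$ and every $x\in\operatorname{dom}f\cap\operatorname{dom}g$;*

(iii) *there is $f\in\Gamma(X)$, with $\operatorname{int}\operatorname{dom}f=\emptyset$ and $\Omega(f)\ne\emptyset$, which satisfies $(N)$ and $(F_x)$ for some $x\in\operatorname{dom}f$.*

**Proof.** Theorem 6 gives (ii) $\Rightarrow$ (iii).

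(iii) $\Rightarrow$ (i). Since $\Omega(f)\neq\emptyset$, the space is not reflexive, and some $L_m(f)$ contains both $x$ and a James sequence $(x_n)$. Put

$$\bar x:=\tfrac12x+\sum_{n\ge1}2^{-n-1}x_n\in L_m(f).$$

A functional which attains its maximum over $\operatorname{dom}f$ at $\bar x$ also attains it at $x$ and at every $x_n$. By $(F_x)$ and Lemma 2(ii), it must be zero. We now move the origin to $\bar x$, so that we may assume $f(0)=0$ and $\mathrm N_f(0)=\{0\}$.

The closed sets $L_k(f)$ have empty interior. By Baire's theorem, (3) fails for the pair $(f,\mathrm I_{\{0\}})$. Let $(x_n^*)$ be given by Lemma 1. Each of its weak\* cluster points $\xi\in X^{***}$ satisfies $\xi|_X\in \mathrm N_f(0)=\{0\}$. So $(x_n^*)$ is weak\* null and, by Lemma 3,

$$\langle z,x_n^*\rangle\not\to0\quad\text{for every }z\in\Omega(f). \tag{13}$$

By $(N)$, (4) and Baire's theorem, one of the sets $L_k(f)$, call it $K$, is such that $\widehat K$ has an interior point. Then $\operatorname{cl}(K-K)=X\cap(\widehat K-\widehat K)$ is a neighbourhood of $0$ in $X$. By (5), $B_X\subset R(K-K)$ for some $R>0$. For $\sigma\in\mathcal N$ let

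$$K_\sigma:=\{y\in K\mid|\langle x_n^*,y\rangle|\le1/j\ \text{ for all }j\ge1\text{ and }n>\sigma_j\}.$$

These bounded closed convex sets increase with $\sigma$ and cover $K$. By (13), $\widehat{K_\sigma}\subset X$, so they are weakly compact. Thus (12) holds with $W_\sigma:=B_X\cap R(K_\sigma-K_\sigma)$.

(i) $\Rightarrow$ (ii). The ball $B_{X^*}$ is weak\* sequentially compact but not weakly sequentially compact. So $X^*$ contains a weak\* null sequence which is not weakly null. Passing to a subsequence and normalizing, we obtain a weak\* null sequence of unit vectors $(x_i^*)_{i\ge1}$ for which the open cone

$$G:=\{z\in X^{**}\mid\inf_i\langle z,x_i^*\rangle>0\}$$

is nonempty. Note that $G\cap X=\emptyset$, and that the cone $P:=\{y\in X\mid\langle x_i^*,y\rangle\ge0\ \forall i\}$ has empty interior. We shall construct a gauge $f$ with $\operatorname{dom}f\subset P$ and $\Omega(f)=G$.

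*Step 1: every $z\in G\cap B_{X^{**}}$ belongs to $\widehat{P\cap B_X}$.* Fix $c>0$ with $\langle z,x_i^*\rangle>c$ for all $i$, and put $q:=2/(2+c)$. Let $U$ be a convex weak\* closed neighbourhood of $z$. Starting from $n_0=0$, choose successively, for $k\ge0$, a point $b_k\in U\cap B_X$ and an integer $n_{k+1}>n_k$ such that

$$\langle x_i^*,b_k\rangle>c\quad(i\le n_k),\qquad\sum_{j\le k}|\langle x_i^*,b_j\rangle|\le q^{k+1}\quad(i>n_{k+1}).$$

This is possible by Goldstine's theorem and because $(x_i^*)$ is weak\* null. The point $b:=(1-q)\sum_{k\ge0}q^kb_k$ lies in $U\cap B_X$. For $n_k<i\le n_{k+1}$ we have

$$\frac{\langle x_i^*,b\rangle}{1-q}\ge-q^k-q^k+\frac{c\,q^{k+1}}{1-q}=0 .$$

So $b\in P$, as required.

*Step 2: definition of $f$.* Take sets $W_\sigma$ as in (12); we may assume that they all contain $0$. Let $A$ be the set of sums $y=\sum_{k\ge1}2^{-k}a_k$ for which there is $\rho\in\mathcal N$ such that, for every $k$,

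$$a_k\in P\cap W_{(\rho_{k+1},\rho_{k+2},\dots)},\qquad\langle x_i^*,a_k\rangle\ge2^{-k}\quad\text{for }1\le i\le\rho_k. \tag{14}$$

Then $0\in A\subset P\cap B_X$. For each $y\in A$ fix one such sequence $\rho(y)$. We have

$$\langle x_i^*,y\rangle\ge4^{-k}\quad\text{whenever }i\le\rho_k(y). \tag{15}$$

Moreover, for every $\sigma\in\mathcal N$,

$$\{y\in A\mid\rho(y)\le\sigma\}\subset\sum_{k\ge1}2^{-k}W_{(\sigma_{k+1},\sigma_{k+2},\dots)}. \tag{16}$$

The last set is weakly compact, being a weakly continuous image of a product of weakly compact sets. Let $K:=\operatorname{cl}\operatorname{co}A$, and let $f$ be the gauge of $K$. Then $L_m(f)=mK$, $\operatorname{dom}f\subset P$ and $\operatorname{dom}f^{**}=\bigcup_mm\widehat K$.

*Step 3: $G\subset\Omega(f)$.* Let $z\in G\cap B_{X^{**}}$, and take $m\ge1$ with $\langle z,x_i^*\rangle>2^{-m}$ for all $i$. Let $U$ be a convex weak\* closed neighbourhood of $z$. Put $a_k=0$ and $\rho_k=0$ for $k<m$. For $k\ge m$, define successively:

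- the integer $\rho_k:=\max\{\tau^j_{k-j}\mid m\le j<k\}$, with $\rho_m:=0$;
- a point $a_k\in U\cap P\cap B_X$ with $\langle x_i^*,a_k\rangle>2^{-m}$ for $i\le\rho_k$, which exists by Step 1;
- a sequence $\tau^k\in\mathcal N$ with $a_k\in W_{\tau^k}$.

Then $\rho_{k+l}\ge\tau^k_l$ for all $k\ge m$ and $l\ge1$, so (14) holds. Hence $\sum_k2^{-k}a_k\in A\cap2^{1-m}U$. As $U$ is arbitrary, $2^{1-m}z\in\widehat K$. Since $G$ is a cone disjoint from $X$, the inclusion follows.

*Step 4: $\Omega(f)\subset G$.* Let $z\in\widehat K\setminus G$. We must show that $z\in X$. All the $x_i^*$ are nonnegative on $\widehat K$, so $\inf_i\langle z,x_i^*\rangle=0$. Given $\varepsilon>0$, choose indices $i_k$ with $\langle z,x_{i_k}^*\rangle\le\frac\varepsilon2\,8^{-k}$, and consider the weak\* compact set

$$Q:=\{w\in\widehat A\mid\langle w,x_{i_k}^*\rangle\le\tfrac12\,4^{-k}\ \text{ for all }k\ge1\}.$$

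The point $z$ is the barycentre of a Radon probability measure $\mu$ on the weak\* compact set $\widehat A$. Markov's inequality gives $\mu(\widehat A\setminus Q)\le\sum_k\varepsilon2^{-k}=\varepsilon$.

We claim that $Q\subset X$. A point of $Q$ belongs to the weak\* closure of each of the sets

$$A_n:=\{y\in A\mid\langle x_{i_k}^*,y\rangle<4^{-k}\ \text{ for all }k\le n\}.$$

If it were outside $X$, Lemma 2(i) would give a James sequence with $y_n\in A_n$. By (15), $\rho_k(y_n)<i_k$ for $n\ge k$. So $\sigma_k:=\sup_n\rho_k(y_n)$ is finite for every $k$. By (16), the sequence $(y_n)$ lies in a weakly compact set, contrary to Lemma 2(ii).

Thus $Q$ is a weakly compact subset of $X$. By Krein's theorem, so is $\operatorname{cl}\operatorname{co}(Q\cup\{0\})$, which therefore contains the weak\* integral $\int_Qw\,d\mu(w)$. It follows that $\operatorname{dist}(z,X)\le\varepsilon$. Since $\varepsilon$ is arbitrary, $z\in X$.

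We have shown that $\Omega(f)=G$. This set is nonempty, so $L_1(f)=K$ is not weakly compact. It is open, so $(N)$ and all the conditions $(S_x)$ hold, as in Example 1. Theorem 6 completes the proof. ■

Outside this class of spaces, and for symmetric domains in any space, continuity or compactness is necessary.

**Corollary 10** *Let $f\in\Gamma(X)$ and $x\in\operatorname{dom}f$. Assume that $X$ is not weakly $K$-analytic, or that $\operatorname{dom}f=-\operatorname{dom}f$. Then (1) holds for every $g\in\Gamma(X)$ finite at $x$ if and only if one of the following holds:*

(i) *all the sets $L_m(f)$ are weakly compact;*

(ii) *$f$ is finite and continuous at some point and satisfies $(S_x)$.*

**Proof.** Sufficiency follows from Theorem 6. Conversely, suppose that $(N)$ and $(S_x)$ hold and that $\Omega(f)\ne\emptyset$. If $X$ is not weakly $K$-analytic, then $\operatorname{int}\operatorname{dom}f\ne\emptyset$ by Theorem 9.

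Suppose instead that $\operatorname{dom}f$ is symmetric. As in the proof of Theorem 9, condition $(N)$ implies that some $L_k(f)-L_k(f)$ is a neighbourhood of $0$. This set is contained in $\operatorname{dom}f-\operatorname{dom}f=2\operatorname{dom}f$. In both cases $\operatorname{dom}f$ has an interior point, at which $f$ is continuous. ■

We finish by classifying the autonomous integral functionals on $L^1$. For $\varphi\in\Gamma(\mathbb R)$ and $t_0\in\operatorname{dom}\varphi$, let $\varphi_\pm:=\lim_{t\to+\infty}\varphi(t_0\pm t)/t\in(-\infty,+\infty]$ be the two asymptotic slopes.

**Corollary 11** *Let $f(y):=\int_0^1\varphi(y(t))\,dt$ on $X=L^1[0,1]$, where $\varphi\in\Gamma(\mathbb R)$, and let $x\in\operatorname{dom}f$. If $\varphi_+$ and $\varphi_-$ are both finite or both infinite, then (1) holds for every $g\in\Gamma(X)$ finite at $x$. Otherwise $\mathcal O(f,x)$ is complete coanalytic.*

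**Proof.** If both slopes are finite, $f$ is Lipschitz. If both are infinite, each $L_m(f)$ is uniformly integrable, and hence weakly compact. Theorem 6 applies in either case.

In the remaining case we may assume that $\varphi(0)=0$ and $\varphi_+<\infty=\varphi_-$. By Theorem 8, it suffices to show that $(N)$ fails. The function $f$ is bounded above on the sequence $n\mathbf 1_{[0,1/n]}$, and any weak\* cluster point $z$ of this sequence is an outer point.

Let $R$ be multiplication by $\mathbf 1_{[1/2,1]}$, so that $R^{**}z=0$. Since $\varphi$ has an affine minorant, $R$ maps each $L_k(f)$ into some $L_{k'}(f)$. By (4), $R^{**}$ maps $\operatorname{dom}f^{**}$ into itself.

Suppose that $(y+z)/2\in\operatorname{int}\operatorname{dom}f^{**}$ for some $y\in\operatorname{dom}f$. Applying $R^{**}$, we get $R(y/2+u)\in\operatorname{dom}f$ for all small $u\in X$. The lsc convex function $f\circ R$ is then finite, and hence bounded above, on some ball $y/2+rB_X$ with $r>0$.

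Now take $u=-r\mathbf 1_E/|E|$, where $E$ is contained in a fixed subset of $[1/2,1]$ of positive measure on which $y$ is bounded. Since $\varphi_-=\infty$, we have $f(R(y/2+u))\to+\infty$ as $|E|\to0$. This is a contradiction. ■

For instance, the entropy $\int y\log y$ satisfies the strong sum rule on $L^1[0,1]$ with every $g$. For $f(y)=\int e^{-y}$, no Borel condition on countably many multipliers characterizes the minimizers of $f+g$ for all $g$.

## References

[1] Attouch, H.; Brézis, H. *Duality for the sum of convex functions in general Banach spaces.* Aspects of Mathematics and its Applications, 125–133, North-Holland, Amsterdam, 1986.

[2] Borwein, J. M.; Wolkowicz, H. *Regularizing the abstract convex program.* J. Math. Anal. Appl. 83 (1981), 495–530.

[3] Cascales, B. *On K-analytic locally convex spaces.* Arch. Math. 49 (1987), 232–244.

[4] Correa, R.; Hantoute, A.; Jourani, A. *Characterizations of convex approximate subdifferential calculus in Banach spaces.* Trans. Amer. Math. Soc. 368 (2016), 4831–4854.

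[5] Correa, R.; Hantoute, A.; López, M. A. *Relaxation in infinite convex programming under Slater-type regularity conditions.* arXiv:2602.05457 (2026).

[6] Ernst, E.; Théra, M. *On the necessity of the Moreau-Rockafellar-Robinson qualification condition in Banach spaces.* Math. Program. 117 (2009), 149–161.

[7] Fabian, M. Gâteaux differentiability of convex functions and topology. Weak Asplund spaces. Wiley, New York, 1997.

[8] Fitzpatrick, S. P.; Simons, S. *The conjugates, compositions and marginals of convex functions.* J. Convex Anal. 8 (2001), 423–446.

[9] Hiriart-Urruty, J.-B.; Phelps, R. R. *Subdifferential calculus using ε-subdifferentials.* J. Funct. Anal. 118 (1993), 154–166.

[10] James, R. C. *Weakly compact sets.* Trans. Amer. Math. Soc. 113 (1964), 129–140.

[11] Jameson, G. J. O. *Convex series.* Proc. Cambridge Philos. Soc. 72 (1972), 37–47.

[12] Kaufman, R. *Topics on analytic sets.* Fund. Math. 139 (1991), 215–229.

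[13] Kechris, A. S. Classical descriptive set theory. Springer, New York, 1995.

[14] Ostrovskii, M. I. *Weak\* closures and derived sets in dual Banach spaces.* arXiv:1003.5176 (2010).

[15] Ostrovskii, M. I. *Weak\* closures and derived sets for convex sets in dual Banach spaces.* arXiv:2112.04670 (2021).

[16] Penot, J.-P. *Subdifferential calculus without qualification assumptions.* J. Convex Anal. 3 (1996), 207–219.

[17] Polyrakis, I. A.; Xanthos, F. *Cone characterization of Grothendieck spaces and Banach spaces containing $c_0$.* Positivity 15 (2011), 677–693.

[18] Talagrand, M. *Espaces de Banach faiblement K-analytiques.* Ann. of Math. 110 (1979), 407–438.

[19] Thibault, L. *Sequential convex subdifferential calculus and sequential Lagrange multipliers.* SIAM J. Control Optim. 35 (1997), 1434–1444.

[20] Zălinescu, C. Convex analysis in general vector spaces. World Scientific, River Edge, NJ, 2002.

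[21] Zălinescu, C. *Slice convergence for some classes of convex functions.* J. Nonlinear Convex Anal. 4 (2003), 185–214.

[22] Zălinescu, C. *On the second conjugate of several convex functions in general normed vector spaces.* J. Global Optim. 40 (2008), 475–487.
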